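# Learning on Probabilistic Labels at the Optimal Rate, Without a Density Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic label is a noisy reading of the class probability of an instance. Peng, Wong and Yu classify such data by thresholding a Gaussian process regression. They state an excess error bound of $\tilde O(n^{-(2+\gamma)/4})$, where $\gamma$ is the Tsybakov noise exponent. We determine the true rate of this classifier when the centred class probability lies in the reproducing kernel Hilbert space of its kernel. If the features are bounded in $\mathbb R^d$ and some part of their distribution has dimension greater than $d-1$, the error is at most $n^{-(1+\gamma)/2+o(1)}$. The rest of the distribution is arbitrary. The exponent is optimal, and so is the threshold: in dimension $d-1$, the earlier bound fails for every learner and every $\gamma>0$. We also give matching bounds at every level of label noise, a necessary and sufficient condition for the faster rate, and the exact exponent for unbounded features.

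## 1 Introduction

In binary classification, a learner sees $n$ labelled instances and must label new ones. In a *clear-cut dataset* each label is 0 or 1. In a *probabilistic dataset* it is an estimate of the probability $\eta(x)$ that an instance with features $x$ belongs to class 1. The share of positive votes among several annotators is one example.

**Motivation:** Peng, Wong and Yu [1] proposed the *fractional score-based classifier* (FSC) for probabilistic datasets. Their Theorem 4.1 states that, with probability at least $1-\delta$, its excess error satisfies

$$E(h)\le 2\sqrt c\left(\frac{C_1+C_2\ln n+C_3\ln(1/\delta)}{n}\right)^{\frac{2+\gamma}{4}}. \tag{1.1}$$

For $\gamma>2$ this is faster than $1/n$. Known rates of this kind rely on the feature distribution having enough mass near each point of its support, or on a norm inequality that serves the same purpose. A large $\gamma$, however, means that there is little mass near the decision boundary. It is therefore natural to ask which distributions permit such rates, and what the best exponent is.

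**Learning from Distant Instances:** There are two difficulties. First, FSC must be accurate in regions that contain no training instances. We show that one sufficiently spread-out piece of the distribution, wherever it lies, determines $\eta$ on every bounded set to accuracy $n^{-1/2+o(1)}$. Second, that piece may be fractal, and it is seen only through a random sample. We handle this with a Remez inequality that can be transferred to the sample.

**Contributions:** Throughout, $\eta-\frac12$ lies in the Hilbert space of the kernel used by FSC.

1. For bounded features with a component of dimension greater than $d-1$, we raise the exponent from $(2+\gamma)/4$ to $(1+\gamma)/2$ (Theorem 4.1). This covers every compactly supported distribution with a nonzero absolutely continuous part.
2. We prove matching minimax bounds for all label noise levels $\sigma\in[0,1]$. They include the order of the $o(1)$ term (Theorem 4.2).
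3. We show that $d-1$ is the exact threshold, and that (1.1) is false without a hypothesis on the features (Theorem 4.3).
4. We find the rate for an arbitrary component (Theorem 4.4) and for unbounded features (Theorem 4.5). FSC attains both.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the results, Section 5 discusses them, and Section 6 concludes. The proofs are in the appendix. The paper is theoretical and has no experiments.

## 2 Related Work

### 2.1 Classification with Non-Classical Labels

Nguyen, Valizadegan and Hauskrecht [2] learn from the ordering that probabilistic labels induce. The model and classifier studied here come from [1]. The statement of (1.1) there lists no regularity condition on $\eta$. Some condition is needed, since otherwise no rate holds even for deterministic labels [3, Chapter 7]. We use the one that belongs to the kernel of FSC.

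### 2.2 Traditional Classification

Under Tsybakov's condition [4], the minimax exponent for a VC class containing the Bayes classifier is $(1+\gamma)/(2+\gamma)$ [5]. Hanneke, Wang and Xu [6] recently removed the remaining logarithmic factor.

The closest work is that of Audibert and Tsybakov [7]. For $\beta$-Hölder $\eta$ they obtain the exponent $\beta(1+\gamma)/(2\beta+d)$, which tends to $(1+\gamma)/2$ as $\beta\to\infty$. They require the *strong density assumption*: a regular support, and a density bounded above and below on it. For Lipschitz $\eta$ and $\gamma>1$, this prevents $\eta$ from crossing $\frac12$ in the interior of the support [7, Proposition 3.4]. Without the lower bound on the density, the Hölder minimax exponent is below $(1+\gamma)/(2+\gamma)$ for every $\beta$ [7, Theorem 4.1].

For kernel methods, uniform error bounds [8] and the resulting fast classification rates [9] assume an embedding or interpolation inequality between the supremum, $L^2$ and kernel norms. We assume no such inequality. We determine which distributions supply the required uniform control.

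### 2.3 Extrapolation

Stable extrapolation of analytic and entire functions is studied in [10, 11], and polynomial inequalities are used for transfer learning in [12]. Karvonen and Oates [13] study how the Gaussian-kernel posterior variance collapses away from the inputs. The idea of extrapolating through a polynomial approximation comes from this literature.

The role of dimension $d-1$ in Remez inequalities is also known [14, 15, 16]. We prove the version we need by a Marstrand-type slicing argument and claim no novelty for it. We transfer it to the sample by the small-ball method [17].

## 3 Problem Definition

**Traditional Setting:** A pair $(X,Y)\in\mathbb R^d\times\{0,1\}$ has feature distribution $\mu$ and class probability $\eta(x)=P(Y=1\mid X=x)$. Put $u=\eta-\frac12$. The Bayes classifier is $h^*=\mathbb I_{u\ge0}$, and the excess error of $h$ is

$$E(h)=2\int |u|\,\mathbb I_{h\ne h^*}\,d\mu .$$

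**Our Setting:** As in [1], we observe i.i.d. features $x_1,\dots,x_n\sim\mu$ and *fractional scores* $f_i=\eta(x_i)+\xi_i$. The $\xi_i\sim\mathcal N(0,\sigma^2)$ are independent of each other and of the features, and $\sigma\in[0,1]$ is known.

**Problem LoPL:** Learning on probabilistic labels asks for a classifier with small excess error from these data. In our lower bounds, a *learner* is any measurable, possibly randomized, rule.

**Notation:** $B_r$ is the closed ball of radius $r$ about the origin, and $\|p\|_S=\sup_S|p|$. The space $\Pi_k$ of real polynomials of degree less than $k$ has dimension at most $k^d$. We write

$$N=\frac{n}{\sigma^2},\qquad \ell(N)=\frac{\ln (N+16)}{\ln\ln (N+16)}.$$

Thus $e^{C\ell(N)}=N^{o(1)}$. When $\sigma=0$ we read $e^{C\ell(N)}/N$ as 0. The positive constants $a$ and $C$ may change from line to line.

## 4 Fractional Score-based Classifier

### 4.1 Gaussian Process Regression (GPR)

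Following the appendix of [1], FSC uses prior mean $\frac12$ and a Gaussian kernel. After rescaling the features, the kernel is $\kappa(x,x')=e^{-|x-x'|^2/2}$. Let $H$ be its reproducing kernel Hilbert space. Put $K=(\kappa(x_i,x_j))_{i,j}$ and $\boldsymbol\kappa(x)=(\kappa(x,x_i))_i$, and define

$$\lambda(x)=(K+\sigma^2I)^{-1}\boldsymbol\kappa(x),\qquad \hat u(x)=\sum_i\lambda_i(x)\left(f_i-\tfrac12\right),\qquad s(x)^2=1-\boldsymbol\kappa(x)^\top\lambda(x).$$

For $\sigma=0$ we use the pseudo-inverse. FSC is $h=\mathbb I_{\hat u\ge0}$, and $s^2\le1$ is the posterior variance. The classifier uses none of the parameters introduced below.

### 4.2 Theoretical Analysis

**DEFINITION 1. (NOISE CONDITION)** *The noise condition holds with parameters $c>0$ and $\gamma\ge0$ if $\mu(|u|\le t)\le ct^\gamma$ for all $t>0$.*

The display in Definition 1 of [1] has an expectation inside the probability. Following the explanation given there, we read it as conditional on $x$. The two definitions then agree up to the value of $c$.

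**DEFINITION 2. (THICKNESS)** *A measure $\mu$ is thick if $\mu\ge\nu_0$ for some measure $\nu_0$ of mass $m_0>0$ on a ball $B_{r_0}$, where $\nu_0$ gives mass at most $My^D$ to every ball of radius $y$, for some $M<\infty$ and $D>d-1$.*

If $\mu$ has a nonzero absolutely continuous part with density $\varphi$, it is thick: take $d\nu_0=\min(\varphi,1)\,dx$ on a large ball. The Cantor measure on the line is thick as well. The part $\mu-\nu_0$ is unrestricted, and $\nu_0$ may lie far from the decision boundary.

**THEOREM 4.1. (ERROR BOUND)** *Suppose that $\|u\|_H\le L$, that the noise condition holds, and that $\mu$ is thick and supported in $B_R$. There are $a,C>0$, depending only on $d$, $R$ and the thickness parameters, such that the following holds for all $n\ge1$, $\sigma\in[0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta-4e^{-an}$, FSC satisfies*

$$E(h)\le C_\gamma\,c\left[\Big(L^2+\ln\frac e\delta\Big)\Big(\frac{e^{C\ell(N)}}{N}+Ce^{-an^{1/d}\ln n}\Big)\right]^{\frac{1+\gamma}2},$$

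*where $C_\gamma$ depends only on $\gamma$.*

*Proof:* See Appendix A.3.

For fixed $\sigma>0$ and $\delta$, the bound is $n^{-(1+\gamma)/2+o(1)}$. The exponent exceeds that of (1.1) by $\gamma/4$, and the rate is faster than $1/n$ as soon as $\gamma>1$. For example, it applies for every $\gamma>0$ to $u(x)=\frac12x^{(1)}e^{-|x|^2/2}$, where $x^{(1)}$ is the first coordinate, with a density proportional to $|x^{(1)}|^{\gamma-1}$ on any bounded set of positive volume.

To state optimality, fix $0<r<R$, $L>0$, $\gamma>0$, and a measure $\nu$ on $B_r$ of mass $m\in(0,1)$. For $q\in(0,\infty]$, let $\mathcal P(\nu,q)$ consist of the distributions that satisfy the noise condition and

$$\|u\|_H\le L,\qquad \mu\ge\nu,\qquad \mu(|x|>y)\le e^{1-(y/R)^q}\quad\text{for all }y\ge R.$$

For $q=\infty$ the last condition means $\mu(B_R)=1$. We assume $c\ge c_0$, where $c_0=c_0(r,R,L,\gamma)$ is given in Appendix A.4. Let $\mathcal R_n$ be the minimax value of $\mathbb E\,E(h)$ over this class, and let $\mathcal F_n\ge\mathcal R_n$ be its worst-case value for FSC.

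**THEOREM 4.2. (ALL NOISE LEVELS)** *Let $\nu$ be thick, $q=\infty$ and $\psi_n=\min\{n,\,n^{1/d}\ln n\}$. There are $a,C,n_0$ such that, for all $n\ge n_0$ and all $\sigma\in[0,1]$,*

$$\Big(\frac{e^{a\ell(N)}}N\Big)^{\frac{1+\gamma}2}+e^{-C\psi_n}\ \le\ \mathcal R_n\ \le\ \mathcal F_n\ \le\ \Big(\frac{e^{C\ell(N)}}N\Big)^{\frac{1+\gamma}2}+e^{-a\psi_n}.$$

*Proof:* See Appendix A.4.

In particular, no learner can replace the factor $e^{C\ell(N)}$ by a power of $\ln N$.

The constants in (1.1) may depend on the distribution, so a minimax bound cannot refute it. The next theorem uses distributions that do not change with $n$, in the spirit of [18].

**THEOREM 4.3. (FIXED DISTRIBUTIONS)** *Let $\gamma,\sigma>0$ and $d\ge1$. There are $a,c>0$ such that every learner admits two distributions with features in $[-1,1]^d$, each satisfying $\|u\|_H\le\frac12$ and the noise condition, with the following properties.*

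*(a) In the first, $\mu$ is thick, and for infinitely many $n$,*
$$P\big(E(h)\ge a(n\ln n)^{-(1+\gamma)/2}\big)\ge\tfrac18.$$

*(b) In the second, $\mu$ gives mass at most $y^{d-1}$ to every ball of radius $y$, and for infinitely many $n$,*
$$P\big(E(h)\ge a\,n^{-(1+\gamma)/(2+\gamma)}\big)\ge\tfrac18.$$

*Proof:* See Appendix A.5.

By (b), Definition 2 cannot be relaxed to $D=d-1$. Since
$$\frac{2+\gamma}4-\frac{1+\gamma}{2+\gamma}=\frac{\gamma^2}{4(2+\gamma)}>0,$$
part (b) also contradicts (1.1) at $\delta=1/10$, even with bounded features and $u\in H$.

Thickness is thus the sharp condition in terms of dimension. To treat every component $\nu$, define

$$\omega_n=\sup\big\{\|g\|_{B_R}:\ \|g\|_H\le1,\ \|g\|_{L^2(\nu)}\le n^{-1/2}\big\},\qquad \Lambda_k=\sup_{0\ne p\in\Pi_k}\frac{\|p\|_{B_R}}{\|p\|_{L^2(\nu)}}\in[1,\infty].$$

**THEOREM 4.4. (ARBITRARY COMPONENTS)** *Fix $\sigma>0$ and let $q=\infty$. For every $\nu$ as above, both $\mathcal R_n$ and $\mathcal F_n$ equal*

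$$\min\big\{\omega_n,\ n^{-1/(2+\gamma)}\big\}^{1+\gamma}\,n^{o(1)}.$$

*This is $n^{-(1+\gamma)/2+o(1)}$ if and only if $\ln\Lambda_k=o(k\ln k)$.*

**THEOREM 4.5. (UNBOUNDED FEATURES)** *Fix $\sigma>0$ and let $\nu$ be thick. For every $q\in(0,\infty]$, both $\mathcal R_n$ and $\mathcal F_n$ equal $n^{-\zeta+o(1)}$, where*

$$\zeta=(1+\gamma)\max\Big\{\frac12-\frac1q,\ \frac1{2+\gamma}\Big\}.$$

*Proof:* Both theorems are proved in Appendix A.6.

A thick component therefore improves on the exponent $(1+\gamma)/(2+\gamma)$ exactly when $q>2+4/\gamma$. It improves on the exponent of (1.1) exactly when $q>4+4/\gamma$.

## 5 Discussion

Our upper bounds use only that, given the features, the $\xi_i$ are independent and satisfy $\mathbb Ee^{t\xi_i}\le e^{t^2\sigma^2/2}$ for all real $t$. They therefore cover averages of $J$ independent votes, with $\sigma^2=1/(4J)$. Clear-cut labels are the case $J=1$.

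The lower bound of Lemma A.6 also holds for clear-cut labels, with $N=n$ and a smaller $b$. Its hypotheses have $\eta\in[\frac14,\frac34]$, where the Bernoulli divergence is at most $\frac{16}3$ times the squared difference of the means. So for thick $\nu$ and bounded features, the clear-cut minimax rate is also $n^{-(1+\gamma)/2+o(1)}$.

This measures the benefit of probabilistic labels. At fixed $\sigma>0$ they do not change the exponent. Up to factors $N^{o(1)}$, however, $n$ scores are worth $N=n/\sigma^2$ clear-cut labels, until $\ln N$ reaches the order of $\psi_n$. Exact scores give error $e^{-\Theta(\psi_n)}$.

The results have two limitations. Membership in $H$ forces $\eta$ to be analytic, which is what makes distant instances informative. Also, the constants depend on $d$ and on the thick component, and may be large.

## 6 Conclusion and Future Work

For bounded, thick feature distributions, FSC attains the optimal exponent $(1+\gamma)/2$ with no lower bound on the density. At dimension $d-1$ the optimal exponent drops to $(1+\gamma)/(2+\gamma)$. It remains to find the sharp constants in the exponents of Theorem 4.2, and to treat kernels whose bandwidth is chosen from the data.

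## A Appendix: Proofs

### A.1 Standard tools

**The space $H$.** Let $w(x)=e^{-|x|^2/2}$. The functions $w(x)x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $H$ [19], and $|g|\le\|g\|_H$ pointwise. For $\|g\|_H\le1$, the *$k$-th truncation* of $g$ is the $p\in\Pi_k$ for which $wp$ is the orthogonal projection of $g$ onto $w\Pi_k$. Then $|wp|\le1$, and Cauchy–Schwarz gives

$$|g(x)-w(x)p(x)|^2\le\tau_k(x):=e^{-|x|^2}\sum_{j\ge k}\frac{|x|^{2j}}{j!}\le\min\Big\{1,\frac{|x|^{2k}}{k!}\Big\}.\tag{A.1}$$

For fixed $\rho>0$, Stirling's formula shows that the least $k\ge1$ with $\rho^k/\sqrt{k!}\le N^{-1/2}$ satisfies $k\sim\ell(N)$ as $N\to\infty$.

**Polynomials.** For $p\in\Pi_k$,

$$|p(x)|\le(2\max\{1,|x|\})^k\|p\|_{B_1},\qquad \|wp\|_H\le C^k\sqrt{k!}\,\|p\|_{B_1}.\tag{A.2}$$

The first bound is Chebyshev's growth inequality on lines through the origin. For the second, apply the classical one-variable coefficient bound in each variable on a cube inside $B_1$. This bounds every coefficient by $C^k\|p\|_{B_1}$, and $\alpha!\le k!$.

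The Brudnyi–Ganzburg inequality [20] states that, for a ball $Q$ and a measurable $S\subset Q$ of volume $|S|>0$,

$$\|p\|_Q\le(4d|Q|/|S|)^k\|p\|_S.\tag{A.3}$$

**Sampling.** Let $\mu_n$ be the empirical distribution of the features. For a class of sets with growth function $\mathcal S$, the relative VC inequality [21, Theorem 5.1] gives, with probability at least $1-\delta$ and for all $F$ in the class,

$$\mu(F)-\mu_n(F)\le2\sqrt{\mu(F)\,\big(\ln\mathcal S(2n)+\ln(4/\delta)\big)/n}.$$

Fix a ball $Q$ and an integer $k$ with $k^d\le n$. Consider the sets $F=\{x\in Q:|p(x)|>y\}$ with $p\in\Pi_k$ and $y\ge0$. Each is a union of two positivity sets of polynomials in $\Pi_k$, so Sauer's lemma gives $\mathcal S(2n)\le(2en/k^d)^{2k^d}$. Hence, with probability at least $1-\delta$, all these sets satisfy

$$\mu(F)\le2\mu_n(F)+\frac4n\Big(2k^d\ln\frac{2en}{k^d}+\ln\frac4\delta\Big).\tag{A.4}$$

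**Testing.** If two laws are within total variation $\frac12$, every test between them has average error at least $\frac14$. By Pinsker's inequality, this applies when their Kullback–Leibler divergence is at most $\frac12$.

The following facts about GPR are known; see, for example, [22].

**LEMMA A.1.** *Condition on the features and fix $x$.*

*(i) The error $\hat u(x)-u(x)$ is the sum of a deterministic term of size at most $\|u\|_H\,s(x)$ and a centred sub-Gaussian term with variance proxy $s(x)^2$.*

*(ii) There is $g\in H$ with $g(x)=s(x)$, $\|g\|_H\le1$ and $\sum_ig(x_i)^2\le\sigma^2$.*

*Proof.* Put $\lambda=\lambda(x)$ and $g_x=\kappa(x,\cdot)-\sum_i\lambda_i\kappa(x_i,\cdot)$. From $(K+\sigma^2I)\lambda=\boldsymbol\kappa(x)$ we get

$$\|g_x\|_H^2+\sigma^2|\lambda|^2=s(x)^2=g_x(x),\qquad g_x(x_i)=\sigma^2\lambda_i.$$

Since $\hat u(x)-u(x)=-\langle u,g_x\rangle_H+\sum_i\lambda_i\xi_i$, part (i) follows. For (ii), take $g=g_x/s(x)$, or $g=0$ if $s(x)=0$. ∎

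### A.2 Extrapolating from a thick component

**LEMMA A.2.** *Let $\nu_0$ be as in Definition 2. There is $A_0=A_0(d,r_0,m_0,M,D)$ such that $\|p\|_{B_1}\le A_0^k\|p\|_F$ for all $p\in\Pi_k$ and all closed $F\subset B_{r_0}$ with $\nu_0(F)\ge m_0/2$.*

*Proof.* Let $0<\varepsilon<1$, $\rho=r_0+1$ and $\beta=(D-d+1)/2>0$. Convolve $\nu_0|_F/\nu_0(F)$ with the uniform distribution on $B_\varepsilon$. The resulting density $\varphi$ vanishes outside the closed $\varepsilon$-neighbourhood $F_\varepsilon\subset B_\rho$ of $F$. It gives mass at most $(2M/m_0)y^D$ to every ball of radius $y$. Since $d-1+\beta<D$,

$$\iint\varphi(x)\varphi(x')|x-x'|^{-(d-1+\beta)}\,dx\,dx'\le C.\tag{A.5}$$

No constant in this proof depends on $\varepsilon$, $F$, $p$ or $k$.

*Step 1: choosing lines.* For a unit vector $\theta$ and $y\in\theta^\perp$, put

$$W(y)=\int\varphi(y+t\theta)\,dt,\qquad J(y)=\iint\frac{\varphi(y+t\theta)\varphi(y+t'\theta)}{|t-t'|^\beta}\,dt\,dt'.$$

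For $d=1$, the space $\theta^\perp$ is a single point of measure 1. By polar coordinates, the integral of $\int J\,dy$ over all $\theta$ is twice the left side of (A.5). So we can fix $\theta$ with $\int J\,dy\le C_1$.

We have $\int W=1$ and $W^2\le(2\rho)^\beta J$. Also, $W$ vanishes outside the ball of radius $\rho$ in $\theta^\perp$; call its volume $V$. The set $Y_0=\{W\ge1/(2V)\}$ has $\int_{Y_0}W\ge\frac12$. Cauchy–Schwarz then gives $|Y_0|\ge2v$, where $v=1/(8(2\rho)^\beta C_1)$. By Markov's inequality, $Y=Y_0\cap\{J\le C_1/v\}$ has measure at least $v$.

*Step 2: one line.* Fix $y\in Y$. Let $\pi$ be the probability measure on $[-\rho,\rho]$ with density $\varphi(y+t\theta)/W(y)$. Then $\iint|t-t'|^{-\beta}d\pi\,d\pi\le C$, so every interval $I$ has $\pi(I)\le C|I|^{\beta/2}$. We claim that

$$\int\ln|t-z|\,d\pi(t)\ge\ln(\rho+|z|)-C\qquad\text{for all }z\in\mathbb C.$$

For $|z|\le2\rho$, the negative part of the integrand has integral $\int_0^\infty\pi(|t-z|<e^{-\tau})\,d\tau\le C$. For $|z|>2\rho$, we have $|t-z|\ge(\rho+|z|)/3$. This proves the claim.

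If $t\mapsto p(y+t\theta)$ is not identically zero, factor it over $\mathbb C$ and apply the claim to each root. We obtain

$$\max_{|t|\le\rho}|p(y+t\theta)|\le e^{Ck}\exp\int\ln|p(y+t\theta)|\,d\pi(t)\le e^{Ck}\|p\|_{F_\varepsilon}.$$

The outer inequality is trivial in the remaining case.

*Step 3: the whole ball.* We have bounded $|p|$ on $\{y+t\theta:y\in Y,\ |t|\le\rho\}$. This is a subset of $B_{2\rho}$ of volume at least $2\rho v$. Apply (A.3) and let $\varepsilon\to0$. ∎

**LEMMA A.3.** *Let $\mu$ be thick, with possibly unbounded support. There are $a,A>0$, depending only on $d$ and the thickness parameters, such that with probability at least $1-4e^{-an}$,*

$$s(x)\le(A\max\{1,|x|\})^k\Big(\frac\sigma{\sqrt n}+\frac1{\sqrt{k!}}\Big)\qquad\text{for all }x\in\mathbb R^d\text{ and }1\le k\le(an)^{1/d}.$$

*Proof.* Choose $a\le1$ with $8a\ln(2e/a)+4a\le m_0/4$. Work on the event (A.4) for $Q=B_{r_0}$, $\delta=4e^{-an}$ and the largest permitted $k$. This event covers all smaller $k$ too, and its additive term is at most $m_0/4$.

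Let $g$ be as in Lemma A.1(ii), and let $p$ be its $k$-th truncation. Suppose $p\ne0$. By Lemma A.2, the closed subset of $B_{r_0}$ on which $|p|\le(2A_0)^{-k}\|p\|_{B_1}$ has $\nu_0$-mass less than $m_0/2$. Its complement in $B_{r_0}$ therefore has $\mu$-mass at least $m_0/2$. By (A.4), the complement contains at least $m_0n/8$ sample points.

At one of these points, $|g(x_i)|\le\sigma\sqrt{8/(m_0n)}$. Applying (A.1) there gives

$$\|p\|_{B_1}\le(2A_0)^ke^{r_0^2/2}\Big(\sigma\sqrt{\frac8{m_0n}}+\frac{r_0^k}{\sqrt{k!}}\Big).$$

This also holds if $p=0$. Finally, $s(x)=g(x)\le|p(x)|+|x|^k/\sqrt{k!}$, and (A.2) completes the proof. ∎

### A.3 Upper bounds and proof of Theorem 4.1

The next lemma adapts the peeling argument of [7, Lemma 3.1].

**LEMMA A.4.** *Assume the noise condition and $\|u\|_H\le L$. Condition on the features, and suppose that $s\le\bar s$ on a Borel set $S$, where $\bar s>0$. With conditional probability at least $1-\delta$,*

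$$E(h)\le\mu(S^c)+C_\gamma c\big[(L^2+\ln(e/\delta))\,\bar s^2\big]^{(1+\gamma)/2}.$$

*The same expression with $\delta=1$ bounds the conditional expectation of $E(h)$.*

*Proof.* Let $t=\bar s\,\big(2L+\sqrt{8\ln(e/\delta)}\big)$. The sets $S^c$ and $\{|u|\le t\}$ contribute at most $\mu(S^c)+2ct^{1+\gamma}$.

Suppose $x\in S$ and $jt<|u(x)|\le(j+1)t$ with $j\ge1$. If $h(x)\ne h^*(x)$, then $|\hat u(x)-u(x)|\ge|u(x)|$. The random term in Lemma A.1(i) must then exceed $jt/2$ in size. This has probability at most $2e^{-j^2t^2/(8\bar s^2)}\le2\delta e^{-j^2}$. So the remaining contribution has expectation at most

$$4\delta\, c\,t^{1+\gamma}\sum_{j\ge1}(j+1)^{1+\gamma}e^{-j^2}.$$

Markov's inequality gives the first claim, and $\delta=1$ gives the second. ∎

**Proof of Theorem 4.1.** Work on the event of Lemma A.3, and put $A'=A\max\{1,R\}$. Let $k_1$ be the least $k\ge1$ with $k!\ge N$, with $k_1=\infty$ if $\sigma=0$. Let $k_2=\lfloor(an)^{1/d}\rfloor$. On $B_R$ we have the following bounds.

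- If $k_1\le k_2$, then $s^2\le4A'^{2k_1}/N\le e^{C\ell(N)}/N$.
- If $1\le k_2<k_1$, then $s^2\le4A'^{2k_2}/k_2!\le Ce^{-a'n^{1/d}\ln n}$ for some $a'>0$.
- If $k_2=0$, then $n<1/a$, and $s\le1$ gives the last bound with a larger $C$.

Apply Lemma A.4 with $S=B_R$, and replace $a$ by $\min\{a,a'\}$. ∎

We also need a slower bound that does not use thickness. It follows from a standard leave-one-out argument. Put

$$T_n=R\,(1+(1+\gamma)\ln n)^{1/q},$$

so that $\mu(|x|>T_n)\le n^{-1-\gamma}$ throughout $\mathcal P(\nu,q)$.

**LEMMA A.5.** *For fixed $\sigma>0$, any $\nu$ and $q$, and large $n$, we have $\mathcal F_n\le(\ln n)^Cn^{-(1+\gamma)/(2+\gamma)}$.*

*Proof.* Let $K'$ be the kernel matrix of $n+1$ independent features. Let $v_i\le1$ be the posterior variance at the $i$-th feature given the other $n$. By the Schur complement formula, the $i$-th diagonal entry of $K'(K'+\sigma^2I)^{-1}$ is $v_i/(v_i+\sigma^2)\ge v_i/2$.

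The basis of $H$ splits $K'$ into two positive semidefinite matrices. One has rank at most $k^d$, and the other has diagonal entries $\tau_k(x_i)$. Weyl's inequality gives

$$\tfrac12\sum_iv_i\le\operatorname{tr}K'(K'+\sigma^2I)^{-1}\le k^d+\sigma^{-2}\sum_i\tau_k(x_i).$$

For $k=\lceil e^2T_n^2+\ln n\rceil$, (A.1) gives $\mathbb E\tau_k(x_i)\le2/n$. By exchangeability, $\mathbb E\int s^2d\mu\le(\ln n)^C/n$. Lemma A.1(i) gives the same order for $\mathbb E\int(\hat u-u)^2d\mu$. Splitting at $|u|=t$, we have

$$E(h)\le2ct^{1+\gamma}+\frac2t\int(\hat u-u)^2d\mu.$$

Take $t=n^{-1/(2+\gamma)}$. ∎

### A.4 Minimax lower bounds and proof of Theorem 4.2

Write $\Delta_z$ for the unit mass at $z$ and $\mathbf e$ for the first unit vector. Put

$$r'=\frac{r+R}2,\qquad b_0=\frac{\min\{L,1/4\}}{2\sqrt{1+r'^{-2}}},\qquad b_1=\frac{b_0}2e^{-r^2/2}\Big(1-\frac r{r'}\Big),\qquad c_0=b_1^{-\gamma}.$$

For $|z|\ge r'$, define $u_z(x)=b_0w(x)(1-\langle x,z\rangle/|z|^2)$. Then $u_z(z)=0$, $u_z\ge2b_1$ on $B_r$, and $\|u_z\|_H\le\frac12\min\{L,\frac14\}$. This has the following consequence.

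> (∗) Suppose $\|v\|_H\le b_1$ and $|v(z)|=t$. Suppose $\mu$ is carried by $B_r\cup\{z\}$, with $\mu(\{z\})\le t^\gamma$. Then $u=u_z+v$ has norm at most $\min\{L,\frac14\}$, and the noise condition holds with constant $c_0$.

Indeed, $u\ge b_1$ on $B_r$, $|u(z)|=t$ and $c_0\ge1$. Now fix $0<b\le b_1/2$ with $b^\gamma\le(1-m)/2$ and $2b^2/m+2b^2\le\frac12$.

**LEMMA A.6.** *Let $\sigma>0$, $|z|\ge r'$, $\|g\|_H\le1$, $\|g\|_{L^2(\nu)}\le N^{-1/2}$ and $g(z)\ne0$. Put*

$$t=b\min\{|g(z)|,\ N^{-1/(2+\gamma)}\},\qquad\mu=(1-t^\gamma)\,\nu/m+t^\gamma\Delta_z.$$

*If $\mu$ satisfies the tail condition of $\mathcal P(\nu,q)$, then $\mathcal R_n\ge t^{1+\gamma}/2$.*

*Proof.* We have $\mu\ge\nu$. By (∗), both $u_\pm=u_z\pm tg/g(z)$ give members of the class. The divergence between their sample laws is

$$\frac N2\|u_+-u_-\|_{L^2(\mu)}^2\le2N\Big(\frac{b^2}{mN}+t^{2+\gamma}\Big)\le\frac12.$$

Under one of the two hypotheses, any learner misclassifies $z$ with probability at least $\frac14$. That mistake costs $2t^{1+\gamma}$. ∎

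Our main test function is $g(x)=w(x)(x^{(1)})^k/\sqrt{k!}$, where $k$ is least with $r^k/\sqrt{k!}\le N^{-1/2}$. It meets both norm conditions of the lemma. For large $N$, the minimality of $k$ gives

$$g(T\mathbf e)\ge e^{-T^2/2}\,(T/r)^k\,\frac r{\sqrt{kN}},\qquad k\sim\ell(N).\tag{A.6}$$

**Proof of Theorem 4.2.** The upper bound follows from the proof of Theorem 4.1 and the expectation form of Lemma A.4, since $E(h)\le1$ on the exceptional event. Because $N\ge n\ge n_0$, constant factors can be absorbed into the exponents. It therefore suffices to prove three separate lower bounds.

*The term involving $N$.* Apply Lemma A.6 and (A.6) with $T=R>r$. Since $\gamma>0$, this gives $t\ge e^{a\ell(N)}N^{-1/2}$ for large $N$.

For the other two bounds we may assume $\sigma=0$, because a learner can add noise to exact scores.

*The bound $e^{-Cn}$.* Take $z=R\mathbf e$, $u_\pm=u_z\pm b\,w\,x^{(1)}$ and $t=bRe^{-R^2/2}\le b$. Let

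$$\mu=\nu+t^\gamma\Delta_z+(1-m-t^\gamma)\Delta_0.$$

Both hypotheses are in the class by (∗). With probability at least $((1-m)/2)^n$, all features equal 0, where $u_+=u_-$. On that event the learner errs at $z$ with average probability $\frac12$. Hence $\mathcal R_n\ge e^{-Cn}$.

*The bound $e^{-Cn^{1/d}\ln n}$.* Choose $k=O(n^{1/d})$ with $\dim\Pi_k>n$. Any $n$ points of $B_r$ are zeros of some nonzero $p\in\Pi_k$. By (A.3), $|p(z)|\ge C^{-k}\|p\|_{B_1}$ on at least half of the shell $r'\le|z|\le R$, by volume. For such $z$, (A.2) shows that $g=wp/(w(z)p(z))$ satisfies

$$g\in w\Pi_k,\qquad g(z)=1,\qquad g(x_1)=\dots=g(x_n)=0,\qquad\|g\|_H\le G:=C^k\sqrt{k!}.\tag{A.7}$$

The set of $(x_1,\dots,x_n,z)$ for which such a $g$ exists is closed. By Fubini's theorem, we can fix $z$ in the shell so that (A.7) is solvable with probability at least $\frac12$ when the $x_i$ are drawn from $\nu/m$.

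Put $g_0=w/w(z)$, and enlarge $C$ so that $\|g_0\|_H\le G$. Let

$$t=\frac b{8k^dG},\qquad \pi=\frac{t^\gamma}{2n},\qquad\mu=(1-\pi)\,\nu/m+\pi\Delta_z.$$

Draw $u=u_z+\epsilon tg_0+v$ at random. Here $\epsilon$ is a uniform sign, and $v$ is independent and uniform on the $H$-ball of radius $b$ in $V_0=\{v\in w\Pi_k:v(z)=0\}$. Every outcome is in the class by (∗).

With probability at least $\frac14$, the sample avoids $z$ and (A.7) is solvable. Condition on such features. The parameters $(+1,v)$ and $(-1,\,v+2t(g_0-g))$ produce the same scores. The shift $2t(g_0-g)$ lies in $V_0$ and has norm at most $4tG$. It therefore changes the law of $v$ by at most

$$1-(1-4tG/b)^{\dim V_0}\le4k^dtG/b=\tfrac12$$

in total variation. So the learner misclassifies $z$ with conditional probability at least $\frac14$. It follows that $\mathcal R_n\ge t\pi/8\ge e^{-Cn^{1/d}\ln n}$. ∎

### A.5 Proof of Theorem 4.3

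Fix a learner. A *model* is a pair $(\pi,\phi)$. Its first feature coordinate has law $\pi$, its other coordinates are independent and uniform on $[-1,1]$, and $u(x)=w(x)\phi(x^{(1)})$. Write $\|\phi\|=\|u\|_H$, so that $|\phi|\le e^{1/2}\|\phi\|$ on $[-1,1]$.

Start with $\phi_0(z)=z/4$, $n_0=1$ and $p_0=\frac12$. Let $\pi_0$ be uniform on $[\frac12,1]$ in case (a), and let $\pi_0=\Delta_1$ in case (b). Any $\phi$ with $\|\phi-\phi_0\|\le\frac1{32}$ is at least $\frac1{16}$ on $[\frac12,1]$ and has a zero in $(-\frac12,\frac12)$.

*Stage $j\ge1$.* Inductively, $\phi_{j-1}$ is a polynomial within $\frac1{32}$ of $\phi_0$ that is nonzero at $z_1,\dots,z_{j-1}$. Let $z_j\in(-\frac12,\frac12)$ be one of its zeros. Choose a polynomial $\chi_j$ that equals 1 at $z_j$ and vanishes at $1,z_1,\dots,z_{j-1}$. For an integer $n_j>n_{j-1}$, set

$$t_j=(n_j\ln n_j)^{-1/2}\ \text{ in case (a)},\qquad t_j=\Big(\frac{\sigma^2}{4n_j}\Big)^{1/(2+\gamma)}\ \text{ in case (b)},$$

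$$p_j=t_j^\gamma,\qquad\pi_j=\Big(1-\sum_{i=1}^jp_i\Big)\pi_0+\sum_{i=1}^jp_i\Delta_{z_i},\qquad\phi_j^\pm=\phi_{j-1}\pm t_j\chi_j.$$

Take $n_j$ so large that the following conditions hold.

1. $t_j\|\chi_j\|\le2^{-j}/32$ and $p_j\le p_{j-1}/2$.
2. For either sign, the law of one observation under $(\pi_j,\phi_j^\pm)$ is within total variation $2^{-j}/(8n_{j-1})$ of its law under $(\pi_{j-1},\phi_{j-1})$.
3. $2n_jt_j^2\sigma^{-2}\big(p_j+\int\chi_j^2\,d\pi_0\big)\le\frac12$.

The first two can be met because $\chi_j$ is already fixed, $\sigma>0$, and $t_j,p_j\to0$ as $n_j\to\infty$. In the third, the left side tends to 0 in case (a) and equals $\frac12$ in case (b).

Condition 3 bounds the divergence between the $n_j$-sample laws of the two models $(\pi_j,\phi_j^\pm)$. Their Bayes labels are opposite on the slice $\{x^{(1)}=z_j\}$. Consider the test that returns the learner's majority label on this slice. It shows that, for one sign, the learner is wrong on at least half of the slice with probability at least $\frac14$. Let $\phi_j$ be the polynomial with that sign.

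*The limit.* The $\phi_j$ converge in norm to some $\phi$ with $\|\phi-\phi_0\|\le\frac1{32}$, so $\|\phi\|\le\frac12$. The $\pi_j$ converge in total variation to some $\pi$. Later corrections vanish at $z_j$, so $\phi(z_j)=\phi_j(z_j)=\pm t_j$.

By condition 2, the $n_j$-sample laws of $(\pi,\phi)$ and $(\pi_j,\phi_j)$ differ by at most $\frac18$ in total variation. On the cube, $w\ge w_0:=e^{-d/2}$. Hence in the limit model, for every $j$,

$$P\big(E(h)\ge w_0t_j^{1+\gamma}\big)\ge\tfrac18\qquad\text{at sample size }n_j.$$

These are the claimed bounds. Since the $p_j$ at least halve at each stage, the noise condition holds:

$$\mu(|u|\le t)\le\sum_{j:\,t_j\le t/w_0}p_j+\mathbb I_{t\ge w_0/16}\le(2+16^\gamma)(t/w_0)^\gamma.$$

In case (a), $\pi\ge\pi_0/2$, so $\mu$ is thick. In case (b), the $d-1$ uniform coordinates give every ball of radius $y$ mass at most $y^{d-1}$. ∎

### A.6 Proofs of Theorems 4.4 and 4.5

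**Proof of Theorem 4.4.** Call $g$ *admissible* if it meets the constraints defining $\omega_n$. The function $w/\sqrt n$ is admissible, so $\omega_n\ge n^{-1/2}$. Let $k$ be least with $R^k/\sqrt{k!}\le1/n$. Then $k\sim2\ell(n)$ and $C^k=n^{o(1)}$.

*Upper bound.* Let $x\in B_R$, take $g$ from Lemma A.1(ii), and let $p$ be its $k$-th truncation. By (A.1), $\|p\|_{B_R}\le e^{R^2/2}$ and $\int p^2d\mu_n\le C/n$.

Use (A.4) with $Q=B_R$ and $\delta=n^{-1-\gamma}$, and integrate it against $2y\,dy$ over $[0,e^{R^2/2}]$. This gives $\int p^2d\mu\le C(\ln n)^{d+1}/n$. Since $\mu\ge\nu$, the function $g/\theta_n$ is admissible for $\theta_n=C(\ln n)^{(d+1)/2}$.

Thus $s\le\theta_n\omega_n$ on all of $B_R$, with probability at least $1-n^{-1-\gamma}$. Lemma A.4 gives $\mathcal F_n\le\omega_n^{1+\gamma}n^{o(1)}$. Lemma A.5 supplies the other term of the minimum.

*Lower bound.* Take an admissible $g$ with $\|g\|_{B_R}\ge\omega_n/2$. Its $k$-th truncation has $\|p\|_{B_R}\ge\omega_n/2-1/n$. By (A.3) and (A.1), some $z$ with $r'\le|z|\le R$ satisfies

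$$|g(z)|\ge C^{-k}(\omega_n/2-1/n)-1/n=\omega_n\,n^{-o(1)}.$$

Now apply Lemma A.6.

*The criterion.* Since $\gamma>0$, the rate is $n^{-(1+\gamma)/2+o(1)}$ exactly when $\omega_n=n^{-1/2+o(1)}$. Truncating an admissible function gives

$$\omega_n\le\Lambda_k\,e^{R^2/2}\,(n^{-1/2}+1/n)+1/n.$$

As $k\ln k=O(\ln n)$, the condition $\ln\Lambda_k=o(k\ln k)$ is sufficient.

Conversely, suppose that $\Lambda_j>j^{\varepsilon j}$ for some $\varepsilon>0$ and infinitely many $j$. For each such $j$, choose $p\in\Pi_j$ with $\|p\|_{B_R}=1$ and $\|p\|_{L^2(\nu)}\le j^{-\varepsilon j}$. By (A.2) and (A.3), $\|wp\|_H\le G:=C^j\sqrt{j!}$. So $wp/G$ is admissible for $n=\lfloor G^2j^{2\varepsilon j}\rfloor$. Along these $n$,

$$\omega_n\ge e^{-R^2/2}/G=n^{-1/(2+4\varepsilon)+o(1)}.$$

Hence the condition is also necessary. ∎

**Proof of Theorem 4.5.** *Upper bound.* Apply Lemma A.3 with the least $k$ such that $k!\ge N$, so that $k\sim\ln n/\ln\ln n$. On $B_{T_n}$ it gives

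$$s\le2\,(A\max\{1,T_n\})^kN^{-1/2}=n^{-1/2+1/q+o(1)}.$$

Since $\mu(|x|>T_n)\le n^{-1-\gamma}$, Lemma A.4 yields $\mathcal F_n\le n^{-(1+\gamma)(1/2-1/q)+o(1)}$. Together with Lemma A.5, this gives $\mathcal F_n\le n^{-\zeta+o(1)}$.

*Lower bound.* The case $q=\infty$ follows from Theorem 4.2. For $2<q<\infty$, apply Lemma A.6 to the function in (A.6), with

$$z=T\mathbf e,\qquad T=R\Big(\frac\gamma{2+\gamma}\ln N\Big)^{1/q}.$$

The atom has mass $t^\gamma\le N^{-\gamma/(2+\gamma)}=e^{-(T/R)^q}$, so the tail condition holds. Moreover, $T^2=o(\ln n)$ and $k\ln(T/r)=(1/q+o(1))\ln n$. Hence (A.6) gives $g(z)\ge n^{-1/2+1/q-o(1)}$, and so $\mathcal R_n\ge n^{-\zeta-o(1)}$.

For $q\le2$, the class contains $\mathcal P(\nu,\,2+4/\gamma)$. The lower bound just proved for that class has exponent $(1+\gamma)/(2+\gamma)$, which is $\zeta$ in this case. ∎
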